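# Complete $\ell_1$ Verification of Deterministically Smoothed Classifiers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing certificate is only a lower bound: when it fails, we do not learn whether an adversarial example exists. We show that this gap can be closed for Deterministic Smoothing with Splitting Noise (DSSN; Levine & Feizi, 2021), with black-box access to an arbitrary base classifier. For $d$ features with quantization step $1/q$ and noise level $\lambda$, we compute the worst-case score on an $\ell_1$ ball of radius $\rho$ to within $\varepsilon$, together with a matching attack. The algorithm is deterministic and takes time $\mathrm{poly}(\lambda q)\,d^{O(1+\rho/(\lambda\varepsilon))}$, whereas exhaustive search has exponent $\rho q$. Its query count has the optimal exponent, and its certificate is the best that its queries allow. For fixed $q$, it also finds the *exact* robust radius in polynomial time whenever a confidently misclassified point lies within distance $O(\lambda)$. These results depend on the noise being one-dimensional. With independent splitting noise, uniform additive noise, or just two independent DSSN seeds, no polynomial-time algorithm can distinguish a worst-case score of $0.99$ from one of $0.01$, unless 3SAT can be solved in randomized time $2^{n^{1-\Omega(1)}}$.

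## 1 Introduction and Related Works

There are two main ways to prove that a classifier is robust. *Complete verification* either proves robustness or finds an adversarial example. It is NP-hard for ReLU networks (Katz et al., 2017), and the smallest adversarial $\ell_1$ distortion is NP-hard to approximate within any constant factor (Weng et al., 2018). Adding noise to the weights does not make exact verification easy (Soltanalian, 2026).

*Smoothing* (Cohen et al., 2019) applies to any network and scales to ImageNet, but it is incomplete. For the $\ell_1$ threat model, Lee et al. (2019) and Yang et al. (2020) use uniform additive noise. Levine & Feizi (2021) replace this with splitting noise, which can be driven by one scalar seed and evaluated exactly. The resulting method, DSSN, never certifies a radius above its noise level $\lambda$, however robust the classifier is. Levine and Feizi also observe that their certificate is not tight for every splitting distribution.

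In this work, we show that one-dimensional noise has a second consequence: it makes the smoothed classifier completely verifiable. Arrange the seeds around a cycle. Perturbing one feature changes the noisy sample on an *arc* of seeds, and the $\ell_1$ norm of a perturbation is the total length of its arcs. An average seed therefore sees at most $\rho/(2\lambda)$ changes, even if thousands of features move. The seeds cannot be optimized separately, because one feature can affect $q$ of them. However, consistency between *adjacent* seeds turns out to be the only constraint, so an optimal attack can be found by dynamic programming around the cycle.

Our contributions are as follows:

- We give a deterministic polynomial-time approximation scheme for the worst-case score of any DSSN classifier at radii $\rho=O(\lambda)$ (Theorem 2). Its tradeoff between error and query exponent is optimal (Proposition 1).
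- We show that the same algorithm converges exponentially fast, and then exactly, on the $\ell_1$-penalized attack problem (Theorem 3). It also computes the exact robust radius, in time governed by a condition number (Theorem 4).
- We reduce adversarial training of DSSN classifiers to ordinary empirical risk minimization (Corollary 2).
- We show that other noise distributions with the *same* Lipschitz certificate are harder to verify (Theorems 5 and 6).

| Noise | Approximating the worst-case score at $\rho=O(\lambda)$ |
|---|---|
| One seed (DSSN) | Deterministic polynomial time |
| Two independent seeds | Not polynomial, under Hypothesis 1 |
| Independent splitting or uniform additive noise | Quasi-polynomial; not polynomial, under Hypothesis 1 |
| Two arbitrarily correlated seeds | NP-hard |

### 1.1 Prior Works on Tight and Complete Certification

We know of no earlier polynomial-time bound for verifying DSSN with an arbitrary base classifier. The closest works fall into three groups.

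- **Tighter smoothing certificates.** Voráček & Hein (2023) improve $\ell_1$ certificates using box constraints, and Mohapatra et al. (2020) use gradient information. These are lower bounds without a matching attack. Ettedgui et al. (2022) approach the optimal certificate by probing with many noise distributions, but without a polynomial bound on the cost.
- **Restricted models or perturbations.** Lee et al. (2019) use dynamic programming to certify smoothed decision trees. Complete $\ell_0$ verifiers such as that of Deng et al. (2026) handle networks when only a few pixels change. We restrict neither the model nor the number of changed pixels.
- **Ensembles on disjoint inputs.** Hammoudeh & Lowd (2024) partition the features among submodels, and note that finding the optimal certificate is NP-hard in general once the parts overlap. Mohgaonkar et al. (2026) tighten partition certificates for label poisoning using white-box information about the submodels. On binary data, DSSN is a partition ensemble and our problem reduces to a knapsack problem. For $q>1$ the parts overlap, and this is the case our arguments address.

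## 2 Notation

We measure features in quantization steps. Inputs lie in $X=\{0,\dots,q\}^d$ with $d\ge2$, and $\|\cdot\|$ is the $\ell_1$ norm. A radius $\rho$ and a noise level $\lambda$ on the usual $[0,1]$ scale correspond to integers
$$B=\rho q,\qquad N=2\lambda q.$$
We write $K=B/N=\rho/(2\lambda)$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

A base classifier is a function $f:\mathbb R^d\to[0,1]$, and $p$ denotes its smoothed version. Evaluations of $f$ and arithmetic operations have unit cost. We fix an input $x\in X$ and a threshold $\theta<p(x)$. The *worst-case score* and the *robust radius* are
$$m(B)=\min\{p(y):y\in X,\ \|y-x\|\le B\},$$
$$R=\min\{\|y-x\|:y\in X,\ p(y)\le\theta\}.$$
In a multi-class problem with predicted class $A$, apply our results to $f=(1+f_A-f_{A'})/2$ with $\theta=1/2$, once for each rival class $A'$.

## 3 Prior Work on Splitting Noise for $\ell_1$ Robustness

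Let each $s_i$ be uniform on $\{\frac12,\frac32,\dots,N-\frac12\}$. Splitting noise cuts $[0,q]$ at the points of $s_i+N\mathbb Z$ and replaces $y_i$ with the midpoint $\tilde y_i$ of the piece containing it. The smoothed classifier is $p(y)=\mathbb E f(\tilde y)$.

**Theorem 1 (Levine & Feizi, 2021).** *For every joint distribution of $s$ with these marginals, $|p(y)-p(y')|\le\|y-y'\|/N$ on $X$.*

DSSN fixes an offset vector $v\in\{0,\dots,N-1\}^d$ and draws one uniform *seed* $j\in\{0,\dots,N-1\}$. We number the seeds so that $s_i=(v_i-j-\frac12)\bmod N$. At seed $j$, the point $y$ lies in the *cell* $c_j(y)\in\mathbb Z^d$ given by
$$c_j(y)_i=\left\lfloor\frac{y_i-v_i+j}{N}\right\rfloor .$$
Call $c$ *feasible* at seed $j$ if $c_j(0)\le c\le c_j(q\mathbf 1)$. Its *center* is the corresponding vector of midpoints, and $f_j(c)$ is the value of $f$ there. Then
$$p(y)=\frac1N\sum_{j=0}^{N-1}f_j(c_j(y)).$$

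## 4 Our Proposed Method

Define the *load* of seed $j$ as $\ell_j(y)=\|c_j(y)-c_j(x)\|$. At *level* $t$, we evaluate $f$ on all feasible cells of load at most $t$ and assume the worst elsewhere:
$$f^t_j(c)=\begin{cases}f_j(c)&\text{if }\|c-c_j(x)\|\le t,\\0&\text{otherwise,}\end{cases}
\qquad p^t(y)=\frac1N\sum_j f^t_j(c_j(y)).$$
The level-$t$ certificate is
$$L_t(B)=\min\{p^t(y):y\in X,\ \|y-x\|\le B\}.$$

**Theorem 2.** *For every $f$, $v$, $x$ and integer $t\ge0$, a deterministic algorithm computes $L_t(B)$ and a minimizer $y$ for all $B$. It makes at most $N(2d+1)^t$ queries to $f$ and takes time $N^{O(1)}d^{O(t+1)}$. Moreover:*

*(a) $\displaystyle L_t(B)\le m(B)\le p(y)\le L_t(B)+\frac1N\left\lfloor\frac B{t+1}\right\rfloor\le L_t(B)+\frac K{t+1}$.*

*(b) Some base classifier agrees with $f$ on all the queries and has worst-case score exactly $L_t(B)$.*

Taking $t=\lfloor K/\varepsilon\rfloor$ gives verification that is complete up to $\varepsilon$.

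**Corollary 1.** *In time $N^{O(1)}d^{O(1+K/\varepsilon)}$, one can either prove that $p>\theta$ on the whole ball of radius $B$, or find a point of the ball with $p\le\theta+\varepsilon$.*

Level $0$ uses only the $N$ queries that DSSN already makes. By (b), it is the best possible certificate from them. For a sense of scale, take $q=255$, $\rho=4$ and $\lambda\approx6.06$, a setting tested by Levine & Feizi (2021). Exhaustive search must consider changes to as many as $1020$ features. Level $3$ examines changes to at most three features at a time, and determines $m(B)$ to within $0.083$.

We begin by describing perturbations in terms of seeds. Changing coordinate $i$ from $a-1$ to $a$ changes the cell at exactly one seed, namely $j\equiv v_i-a\pmod N$. For $\delta=y-x$, define the *arc*
$$I_i=\{v_i-a:\ \min(x_i,y_i)<a\le\max(x_i,y_i)\}.$$
This is an interval of $|\delta_i|\le q$ integers. We say that it *meets* a seed if it contains an integer congruent to that seed. Since $c_j$ is monotone in each coordinate,
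$$\ell_j(y)=\sum_i\#\{k\in I_i:k\equiv j \!\!\pmod N\},\qquad\text{so}\qquad\sum_j\ell_j(y)=\|y-x\|.\tag{1}$$

For a set $S$ of coordinates, let $\|\delta_S\|=\sum_{i\in S}|\delta_i|$, and let $E(S)$ be the set of seeds met by their arcs. *Resetting* $S$ means setting $y_i=x_i$ for all $i\in S$. This shortens $\delta$ by $\|\delta_S\|$ and changes $p^t$ by at most $|E(S)|/N$.

**Lemma 1 (Chains).** *The map $y\mapsto(c_0(y),\dots,c_{N-1}(y))$ is a bijection from $X$ onto the sequences of feasible cells satisfying*
$$c_0\le c_1\le\dots\le c_{N-1}\le c_0+\mathbf 1.$$

*Proof.* Consider one coordinate, and write $y_i-v_i=Na+r$ with $0\le r<N$. Its sequence consists of $N-r$ copies of $a$ followed by $r$ copies of $a+1$. Every nondecreasing integer sequence whose last term exceeds its first by at most one has this form for exactly one pair $(a,r)$. The terms sum to $y_i-v_i$ (Hermite's identity).

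If $0\le y_i\le q$, each term is feasible by monotonicity. Conversely, summing the feasibility inequalities over $j$ gives $0\le y_i\le q$. ∎

Equation (1) bounds only the average load. The next lemma lets us bound the maximum.

**Lemma 2.** *For every $B$, some minimizer in the definition of $L_t(B)$ has all loads at most $2t+2$.*

*Proof.* Take a minimizer $y$ nearest to $x$, and suppose that $\ell_j(y)\ge2t+3$. Consider all translates of the arcs by multiples of $N$. By (1), the number of translates containing an integer is the load of its residue.

Among the translates containing $j$, mark $t+1$ that extend farthest left and $t+1$ that extend farthest right. Let $J$ be an unmarked one, belonging to coordinate $i$. Every integer in $J$ also lies in $t+1$ marked translates. Hence every seed met by $J$ has load at least $t+2$.

Move $y_i$ toward $x_i$ by $\min(|J|,N)$ steps. This lowers the load by exactly one at each seed met by $J$, and changes no other cell. The affected loads still exceed $t$, so $p^t$ is unchanged. This contradicts the choice of $y$. ∎

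*Proof of Theorem 2.* At most $(2d+1)^w$ integer vectors have norm at most $w$, which gives the query bound.

Let $C_j$ be the set of feasible cells within distance $2t+2$ of $c_j(x)$. Fix $c_0\in C_0$. Set $T(0,c_0,\|c_0-c_0(x)\|)=f_0^t(c_0)$, and set the other entries $T(0,\cdot,\cdot)$ to $\infty$. For $j\ge1$ and $c\in C_j$, compute
$$T(j,c,b)=f^t_j(c)+\min_{c'\in C_{j-1},\ c'\le c}T\big(j-1,\ c',\ b-\|c-c_j(x)\|\big).$$
Only $0\le b\le(2t+2)N$ can give finite entries. Now minimize $T(N-1,c,b)$ over $c_0$, over $c\le c_0+\mathbf 1$, and over $b\le B$. By Lemma 1 and (1), this minimizes $Np^t$ over the points of the ball whose loads are all at most $2t+2$. By Lemma 2, the result is $NL_t(B)$. Backtracking recovers $y=v+\sum_jc_j$. The time bound follows from $|C_j|\le(2d+1)^{2t+2}$.

For (a), every $y\in X$ satisfies
$$p^t(y)\le p(y)\le p^t(y)+\frac{\#\{j:\ell_j(y)>t\}}N.\tag{2}$$
On the ball, the last numerator is at most $\lfloor B/(t+1)\rfloor$ by (1).

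For (b), keep the values of $f$ at the queries and set it to zero elsewhere. A cell of load above $t$ shares its center with no other cell at any seed (Lemma 5, Appendix A). The new smoothed classifier is therefore exactly $p^t$. ∎

### 4.1 Exponential Convergence for Penalized Attacks

The rate $1/(t+1)$ cannot be improved in general (Appendix B). Its worst case is an attack that spends a great deal on each of a few seeds. This is suboptimal when distortion has a price, as it does in penalized attacks such as that of Chen et al. (2018). For $\beta\ge1$, consider minimizing
$$\Psi(y)=p(y)+\frac{\|y-x\|}{\beta N}$$
over all of $X$. Theorem 1 says that $x$ is optimal when $\beta=1$. For larger $\beta$, we have the following.

**Theorem 3.** *For $t\ge7\beta$, level $t$ yields a point $y$ with $\Psi(y)\le\min_X\Psi+e^{-t/(7\beta)}$. For $t\ge7\beta\ln(3q)$, this point is an exact global minimizer.*

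Given $\delta$, call a set $S$ of coordinates *$\beta$-thin* if $\|\delta_{S'}\|\le\beta|E(S')|$ for all $S'\subseteq S$. This is a discrete Carleson packing condition. The next lemma is the corresponding form of the John–Nirenberg (1961) inequality.

**Lemma 3.** *Let $S$ be $\beta$-thin, with $\beta\ge1$ and $t\ge7\beta$. The number of seeds receiving load more than $t$ from $S$ is at most $\beta^{-1}\|\delta_S\|\,e^{-t/(7\beta)}$.*

*Proof.* Thinness gives $\|\delta_S\|\le\beta N$. An arc longer than $N$ adds at most $2|\delta_i|/N$ to any load, so these arcs together add at most $2\beta$.

List the remaining arcs by nonincreasing length, and let $n_j$ be the number that meet seed $j$. The later arcs sharing a seed with $I_i$ together meet at most $3|\delta_i|$ seeds. By thinness, their total length is at most $3\beta|\delta_i|$.

Suppose that arcs $i_1,\dots,i_r$, in list order, have a common seed. Then consecutive ones share a seed, and there are at most $|\delta_{i_r}|$ common seeds. Summing over $i_r$, then $i_{r-1}$, and so on gives
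$$\sum_j\binom{n_j}r\le(3\beta)^{r-1}\|\delta_S\|\qquad(r\ge1).$$
Multiply by $(6\beta)^{-r}$ and sum over $r$. Since $1+\frac1{6\beta}\ge e^{1/(7\beta)}$,
$$\sum_j\big(e^{n_j/(7\beta)}-1\big)\le\frac{\|\delta_S\|}{3\beta}.$$
A seed with load above $t$ has $n_j>t-2\beta$. Since $t\ge7\beta$, it contributes at least $(e^{-2/7}-e^{-1})e^{t/(7\beta)}\ge\frac13e^{t/(7\beta)}$ to the left side. ∎

*Proof of Theorem 3.* Define $\Psi^t$ like $\Psi$, with $p^t$ in place of $p$. One of the points returned by Theorem 2 minimizes $\Psi^t$ over $X$. Call it $y$.

Resetting any set $S$ raises $p^t$ by at most $|E(S)|/N$ and lowers the penalty by $\|\delta_S\|/(\beta N)$. By optimality, the set of all coordinates is $\beta$-thin. In particular, $\|\delta\|\le\beta N$. Lemma 3 and (2) give
$$\Psi(y)\le\Psi^t(y)+e^{-t/(7\beta)}\le\min\nolimits_X\Psi+e^{-t/(7\beta)}.$$

Now let $S_j$ be the set of coordinates whose arcs meet seed $j$. Then $|E(S_j)|\le2q-1$, so $\|\delta_{S_j}\|\le\beta(2q-1)$. If $t\ge7\beta\ln(3q)$, the bound of Lemma 3 for $S_j$ is below one. Hence $\ell_j(y)\le t$ for every $j$, and $\Psi(y)=\Psi^t(y)\le\min_X\Psi$. ∎

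### 4.2 The Exact Robust Radius

Let $R_t$ be the least $B$ with $L_t(B)\le\theta$, and let $y^{(t)}$ be the corresponding minimizer. Always $\|y^{(t)}-x\|=R_t\le R$. We increase $t$ until $p(y^{(t)})\le\theta$. At that point, $y^{(t)}$ is provably a nearest adversarial example.

This procedure needs no assumption to be correct. Its running time depends on the condition number
$$\kappa=\min_{y\in X:\ p(y)<\theta}\ \frac{\|y-x\|}{N(\theta-p(y))}.$$
We assume that $\kappa$ is finite. Theorem 1 gives $\kappa\ge1$. If some point within distance $K_0N$ has score at most $\theta-\gamma$, then $\kappa\le K_0/\gamma$. The algorithm needs to know neither this point nor $\kappa$.

**Theorem 4.** *For $t\ge56\kappa$,*
$$R_t\le R\le\big(1+e^{-t/(56\kappa)}\big)R_t+24\kappa q.$$
*For $t\ge16\kappa q$, we have $R_t=R$ and $p(y^{(t)})\le\theta$. Thus the exact robust radius and a nearest adversarial example are found in time $N^{O(1)}d^{O(\kappa q)}$.*

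On the $[0,1]$ scale, the additive term is $24\kappa$, while the radius is at least $2\lambda(p(x)-\theta)$. The theorem is therefore informative when $\lambda$ is large.

The proof repairs a nearly successful attack by splicing in a short stretch of a confident one.

**Lemma 4 (Repair).** *Let $g$ be $p$ or $p^t$, and let $R(g)$ be $R$ or $R_t$, respectively. If $y\in X$ and $g(y)\le\theta+u/N$ with $u\ge0$, then*
$$R(g)\le\|y-x\|+4\kappa(u+2q+1).$$

*Proof.* Let $y^\circ$ attain $\kappa$. Put $\Gamma=N(\theta-p(y^\circ))$ and $h=u+2q$. Then $\|y^\circ-x\|=\kappa\Gamma$ and $g(y^\circ)\le\theta-\Gamma/N$. If $g(y)\le\theta$ or $\Gamma<h$, then $y$ or $y^\circ$ already proves the claim. Assume otherwise.

Write $g(y)=\frac1N\sum_jg_j(c_j(y))$. Define the *gain* of seed $j$ as $g_j(c_j(y))-g_j(c_j(y^\circ))$. Each gain is at most $1$, and the gains sum to more than $\Gamma$.

Scan the seeds in order, closing a window as soon as its accumulated gain reaches $h$. This produces $n\ge1$ disjoint windows with gains in $[h,h+1)$, and a remainder with gain below $h$. Hence $\Gamma<2n(h+1)$, and each window contains at least $2q$ seeds.

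Coordinate $i$ can influence only the seeds $A_i=\{v_i-q,\dots,v_i-1\}\bmod N$. Each $A_i$ meets at most two windows. So for some window $W$, the set $S=\{i:A_i\cap W\ne\emptyset\}$ satisfies
$$\sum_{i\in S}|y_i^\circ-x_i|\le\frac{2\kappa\Gamma}n\le4\kappa(h+1).$$

Let $y'$ agree with $y^\circ$ on $S$ and with $y$ elsewhere. On $W$, it has the cells of $y^\circ$. Outside $W$, it has the cells of $y$, except at no more than $2(q-1)$ seeds. Therefore
$$Ng(y')\le Ng(y)-h+2q\le N\theta,\qquad\|y'-x\|\le\|y-x\|+4\kappa(h+1).\qquad∎$$

*Proof of Theorem 4.* Let $\delta=y^{(t)}-x$. Resetting a set $S$ gives a point at distance $R_t-\|\delta_S\|$ with $p^t\le\theta+|E(S)|/N$. Lemma 4 for $p^t$ then gives
$$\|\delta_S\|\le4\kappa\big(|E(S)|+2q+1\big)\qquad\text{for every }S.\tag{3}$$
Apply (3) to the coordinates whose arcs meet seed $j$. Here $|E(S)|\le2q-1$, so $\ell_j(y^{(t)})\le16\kappa q$. If $t\ge16\kappa q$, then $p(y^{(t)})=p^t(y^{(t)})\le\theta$. This proves exactness.

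For the first claim, take an inclusion-maximal set $S_0$ with $\|\delta_{S_0}\|\ge8\kappa|E(S_0)|$. One exists because the empty set qualifies. By (3), $|E(S_0)|\le2q+1$. The complement of $S_0$ is $8\kappa$-thin, since any violating subset could be added to $S_0$. By Lemma 3, the number $u$ of seeds with load above $t$ satisfies
$$u\le2q+1+\frac{R_t}{8\kappa}e^{-t/(56\kappa)}.$$
By (2), $p(y^{(t)})\le\theta+u/N$. Lemma 4 for $p$ now gives
$$R\le R_t+\tfrac12R_te^{-t/(56\kappa)}+8\kappa(2q+1),$$
and $8(2q+1)\le24q$. ∎

### 4.3 Robust Training

Adversarial training normally uses a heuristic for its inner attack. For DSSN, Theorem 2 can take its place.

Let $\mathcal H$ be a class of $\{0,1\}$-valued base classifiers, and let $f$ be a convex combination of its members. For an example with label $1$ or $0$, let $m$ be the worst-case score of $f$ or $1-f$, respectively. Given a rational margin $\gamma>0$, the *robust hinge loss* is $\max(0,\,1-(m-\frac12)/\gamma)$. It upper-bounds the robust classification error.

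**Corollary 2.** *Suppose an oracle minimizes ordinary weighted classification error over $\mathcal H$. Given $n$ examples, one can find $f\in\mathrm{conv}(\mathcal H)$ whose average robust hinge loss is within $\varepsilon$ of the minimum. For fixed $\gamma$, this takes time $(nN)^{O(1)}d^{O(1+K/(\gamma\varepsilon))}$.*

*Proof.* Replace $m$ by $L_t(B)$ with $t=\lfloor K/(\gamma\varepsilon)\rfloor$. This increases each loss by between $0$ and $\varepsilon$.

The new loss depends only on the values of $f$ at no more than $nN(2d+1)^t$ fixed points. The attainable value vectors form a 0/1 polytope, over which the oracle optimizes linear functions. Each $L_t(B)$ is a minimum of affine functions of the value vector, with coefficients in $\frac1N\mathbb Z\cap[-1,1]$, and Theorem 2 finds the minimizing one.

Minimizing the loss is thus a linear program with a polynomial-time separation oracle. Here we use two results of Grötschel et al. (1988, Theorems 6.4.9 and 6.5.11) on rational polyhedra of polynomially bounded facet complexity. Separation and optimization are polynomially equivalent, and either one lets us write a point of a polytope as a convex combination of vertices. We solve the program, decompose its solution, and call the oracle once per vertex to obtain a member of $\mathcal H$ realizing it. ∎

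### 4.4 Can Randomized Smoothing Be Verified in the Same Way?

Theorem 1 holds for every joint distribution of the splits. The same Lipschitz bound holds for additive noise uniform on $[-N/2,N/2]^d$ (Lee et al., 2019). The complexity of verification, however, depends on the distribution. We use the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026).

**Hypothesis 1.** *For no $\gamma>0$ can a bounded-error randomized algorithm solve $n$-variable 3SAT in time $O(2^{n^{1-\gamma}})$.*

In *two-seed* splitting noise, the coordinates form two groups, and each group uses DSSN with its own uniform seed.

**Theorem 5.** *Fix $0<\varepsilon<1/2$. Consider distinguishing $m(B)\le\varepsilon$ from $m(B)\ge1-\varepsilon$, where $K\le32/\varepsilon$, $N\le d$, and $f$ is an explicit Boolean formula in single-coordinate interval tests. The following hold for every fixed $q$, and also for $q=N$.*

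*(a) Under Hypothesis 1, there is no randomized polynomial-time algorithm for independent splitting noise or for uniform additive noise.*

*(b) The same holds for two-seed noise with independent seeds.*

*(c) The problem is NP-hard for two-seed noise whose joint seed distribution is given as a table.*

For DSSN, Corollary 1 solves this problem in polynomial time. In (b) and (c), the smoothed classifier can be evaluated exactly with $N^2$ queries. Exact evaluation alone therefore does not explain Theorem 2.

The hardness in (a) is at most quasi-polynomial.

**Theorem 6.** *Fix $K,\varepsilon>0$, and use independent splitting noise or uniform additive noise. For $B\le KN$, a randomized black-box algorithm estimates $m(B)$ to within $\varepsilon$ and finds a point of the ball with score at most $m(B)+\varepsilon$. It succeeds with probability at least $2/3$ and takes time $N^{O(1)}\exp(O(\log^4(dq)))$.*

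Both theorems are proved in Appendix A.

## 5 Conclusion

We have shown that smoothing an arbitrary classifier with one-dimensional splitting noise makes its true $\ell_1$ robustness computable to any fixed accuracy in polynomial time, at any fixed multiple of the noise level. Under Hypothesis 1, the randomized methods that DSSN replaced lack this property.

These are complexity results, and we have not run experiments. For $\lambda\ge1/2$, level $1$ needs at most $N+dq$ queries, about $8\times10^5$ on CIFAR-10. Higher levels are expensive, and we have not optimized the dynamic program. It remains open whether white-box few-pixel verifiers can make these levels practical.

## A Proofs

**Lemma 5.** *Let $\alpha$ be a half-integer such that $(\alpha,\alpha+N)\cap[0,q]$ is nonempty and is not all of $[0,q]$. Then its midpoint determines $\alpha$. Consequently, if a seed has more than one feasible cell, each of these cells has a center shared by no other cell at any seed.*

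*Proof.* The midpoint is $\frac12(\max(\alpha,0)+\min(\alpha+N,q))$. This function of $\alpha$ is nondecreasing. It is strictly increasing near any $\alpha$ with $\alpha>0$ or $\alpha<q-N$, and one of these conditions holds by assumption. This proves the first claim.

If seed $j$ has several feasible cells, then some coordinate $i$ is cut. That coordinate of the center determines $\alpha\equiv v_i-j-\frac12\pmod N$, and hence determines $j$. Distinct cells at one seed have distinct centers. ∎

### A.1 Proof of Theorem 5

Take $x=0$. Under splitting noise, call coordinate $i$ *lit* if $\tilde y_i$ is the midpoint of the piece with $\alpha=\frac12$. By Lemma 5, this happens exactly when $s_i=\frac12$ and $1\le y_i\le N$. Under additive noise, call $i$ lit if its noisy value lies in $(N/2,N/2+1]$. In both cases, $i$ is lit with probability $1/N$ if $1\le y_i\le N$, and with probability zero otherwise. Under DSSN with $v_i\equiv a+1$, such a coordinate is lit exactly at seed $a$.

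For (a) and (b), we use Theorem 1 of Manurangsi (2026). Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes these cases:

- The graph has a $k$-clique.
- Every $k$ vertices induce edge density at most $\eta=2^{-\sqrt{\log n}}$.

His reduction is deterministic, so Hypothesis 1 also excludes randomized algorithms.

Instances with bounded $k$ can be solved by enumeration, so assume that $k$ is large in terms of $\varepsilon$. Choose a power of two $N$ with $\mu=k/N\in[8/\varepsilon,16/\varepsilon)$. Then $N\ge2/\varepsilon$. Set $B=2k$. In the second case, any set of at most $2k$ vertices contains at most $4\eta k^2$ ordered adjacent pairs. This follows by averaging over its $k$-subsets, or by extending it to $k$ vertices.

**(a)** Use one coordinate per vertex. Set $f=0$ if two adjacent vertices are lit, and $f=1$ otherwise.

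If $y$ is the indicator of a $k$-clique, the number of lit vertices has mean $\mu$ and variance at most $\mu$. Chebyshev's inequality gives $p(y)\le\mu/(\mu-1)^2\le\varepsilon$.

In the second case, each $y$ in the ball has at most $2k$ nonzero coordinates. Any two of them are both lit with probability at most $N^{-2}$. Hence $1-p(y)\le4\eta\mu^2\le\varepsilon$ for large $n$.

**(b)** Put one copy of each vertex in each group. Give both copies of vertex $a$ the offset $h(a)+1\bmod N$, where $h$ ranges over a pairwise independent family of $O(n^2)$ maps into $\mathbb Z_N$. Set $f=0$ if a lit vertex in the first group is adjacent to a lit vertex in the second, and $f=1$ otherwise. In the second case, the bound $1-p(y)\le4\eta\mu^2$ holds for every $h$.

Now suppose there is a $k$-clique, and let $y$ indicate both of its copies. By Chebyshev's inequality, its image under $h$ misses any given residue with probability at most $1/\mu$. So for some $h$, the image misses at most a $1/\mu$ fraction of the residues. If the two seeds are distinct and both lie in the image, then $f=0$. Thus $p(y)\le2/\mu+1/N\le\varepsilon$.

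Running the supposed algorithm for every $h$, with its success probability amplified, distinguishes the two cases.

**(c)** For every $\varepsilon>0$, it is NP-hard to distinguish two-prover games of value $1$ from those of value at most $\varepsilon$. This holds with constant-size answer sets and with the question pair uniform on the edges of a biregular graph (Raz, 1998; Feige, 1998). Appending independent dummy labels to the questions makes the two question sets equal in size without changing the value. Identify each with $\mathbb Z_N$.

Use the two questions as the two seeds. Each prover's group has one coordinate for each question $a$ and each answer, with offset $a+1\bmod N$. Set $f=0$ if exactly one coordinate in each group is lit and the game accepts the corresponding questions and answers. Otherwise set $f=1$. Let $B=2N$.

The indicator $y$ of a strategy has norm $2N$, and $1-p(y)$ is its winning probability. Conversely, any $y$ defines a strategy: on each question, give the unique answer whose coordinate satisfies $1\le y_i\le N$, or an arbitrary answer if there is no unique one. This strategy wins whenever $f=0$. Hence $1-m(B)$ equals the value of the game. ∎

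### A.2 Proof of Theorem 6

We approximate $p$ by a low-degree polynomial and search a small net. The net comes from Maurey's sampling argument. Similar arguments underlie the quasi-polynomial algorithms of Aaronson et al. (2014) and Barman (2015).

**The polynomial.** Let $\mu_{i,a}$ be the law of the $i$th noisy coordinate when $y_i=a$. A *step* is a pair $\sigma=(i,a)$ with $a\in\{0,\dots,q\}\setminus\{x_i\}$. There are $M=dq$ steps. Let $a^-$ be the neighbor of $a$ in the direction of $x_i$. For both types of noise, the signed measure $\nu_\sigma=\frac N2(\mu_{i,a}-\mu_{i,a^-})$ has total variation norm at most $1$.

Let $w(y)\in\mathbb R^M$ equal $2/N$ on the steps leading from $x$ to $y$, and zero elsewhere. On the ball, $\|w(y)\|\le2K$. Also,
$$\mu_{i,y_i}=\mu_{i,x_i}+\sum_{\sigma\text{ in coordinate }i}w(y)_\sigma\,\nu_\sigma.$$
Expanding the product of these measures gives
$$p(y)=\sum_{r\ge0}\frac1{r!}A_r\big(w(y),\dots,w(y)\big).$$
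Here $A_r(\sigma_1,\dots,\sigma_r)$ is zero if two of the steps share a coordinate. Otherwise, it is the integral of $f$ against $\nu_{\sigma_1},\dots,\nu_{\sigma_r}$ in their coordinates and $\mu_{i,x_i}$ in the others. Each $A_r$ is symmetric, with entries in $[-1,1]$.

Choose a constant $D\ge1$ with $\sum_{r>D}(2K)^r/r!\le\varepsilon/8$. Each entry with distinct coordinates is $(N/2)^r$ times a signed sum of $2^r$ values of $p$. So $(NM)^{O(1)}$ samples estimate all entries with $r\le D$ to within $\varepsilon e^{-2K}/8$, with probability at least $2/3$. Keep the estimates $\hat A_r$ symmetric and in $[-1,1]$. The resulting degree-$D$ polynomial $P$ satisfies $|P(w(y))-p(y)|\le\varepsilon/4$ on the ball.

Define the seminorm
$$\|z\|_*=\max_{1\le r\le D}\ \max_{\sigma_2,\dots,\sigma_r}|\hat A_r(z,\sigma_2,\dots,\sigma_r)|.$$
If $\|w\|,\|w'\|\le2K$, then changing one tensor argument at a time gives
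$$|P(w)-P(w')|\le e^{2K}\|w-w'\|_*.\tag{4}$$

**The net.** The seminorm is defined by at most $DM^D$ linear forms with coefficients in $[-1,1]$. Let $z\ge0$ have $\ell_1$ norm $\zeta>0$, and sample $n=O(\eta^{-2}\log M)$ basis vectors with probabilities $z/\zeta$. By Hoeffding's inequality and a union bound, $\zeta$ times their average is within $\eta\zeta/2$ of $z$ in $\|\cdot\|_*$, with positive probability. Consequently, any family of such vectors $z$ with pairwise distances above $\eta\zeta$ has at most $M^n$ members.

Place the coordinates at the leaves of a binary tree of height $H=\lceil\log_2d\rceil$. For each node and each $b\le B$, we keep a list of valid perturbations of norm exactly $b$ supported below that node. At a leaf, keep all of them. At an internal node, form all sums from the children's lists whose norms add to $b$. Greedily keep a maximal subfamily whose vectors $w$ have pairwise $\|\cdot\|_*$-distances above $2\eta b/N$. Each such list has at most $M^n$ members.

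The vector $w$ is additive over disjoint sets of coordinates. By induction, every valid perturbation of norm $b$ below a node of height $h$ is within $2h\eta b/N$ of a listed one.

Set $\eta=\varepsilon e^{-2K}/(4KH)$. By (4), the point $y$ minimizing $P$ over the root lists is within $\varepsilon/2$ of minimizing $P$ on the ball. Therefore $p(y)\le m(B)+\varepsilon$ and $|P(w(y))-m(B)|\le\varepsilon$. The running time is polynomial in $N$ and in $M^n=\exp(O(\log^4M))$. ∎

## B Tightness of Theorem 2

**Proposition 1.** *Suppose every residue modulo $N$ occurs at least $n\ge t+1$ times in $v$. Let $k=\min(N,\lfloor B/(t+1)\rfloor)\ge1$. Consider a randomized algorithm that, for $x=0$ and every $f$, returns an interval of length less than $k/N$ containing $m(B)$ with probability at least $2/3$. In the worst case it makes at least $\frac13\binom n{t+1}$ queries.*

*Proof.* Fix $k$ seeds. For each such seed $j$, choose a uniformly random $(t+1)$-subset $U_j$ of $\{i:v_i-1\equiv j\}$. Let $f$ be zero at the center of each cell $c_j(0)+\mathbf 1_{U_j}$, and one elsewhere. The indicator of $\bigcup_jU_j$ lies in the ball and has score at most $1-k/N$.

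On the constant classifier $1$, the returned interval contains $1$ with probability at least $2/3$. Such an interval is wrong for $f$. By Lemma 5, any fixed query hits a zero of $f$ with probability at most $1/\binom n{t+1}$. With fewer than $\frac13\binom n{t+1}$ queries, the runs on $1$ and on $f$ coincide with probability above $2/3$. The algorithm then errs on the random $f$ with probability above $1/3$, a contradiction. ∎

For fixed $N$ and uniformly random offsets, $n=\Omega(d)$ with high probability. So for fixed $N$, $B$ and $\varepsilon<1$, enclosing $m(B)$ in an interval of length $\varepsilon$ has query complexity $\Theta(d^{t^*})$, where $t^*$ is the least $t$ with $\lfloor B/(t+1)\rfloor\le\varepsilon N$. This holds whenever $t^*\ge1$, and Theorem 2 attains it.

Finally, the error in Corollary 1 cannot simply be set to zero, even with white-box access. Take $q=1$, $v=0$, $x=0$ and $N=B=d$. Then $K=1$, and a single seed sees all of $y$. Let $f$ be zero at that seed exactly when $y$ satisfies a given Boolean formula, and one everywhere else. Then $m(B)<1$ if and only if the formula is satisfiable.
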